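# Optimal Generalization Bounds for Fine-tuning from Layer-wise Distances and Noise Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian analyses of fine-tuning rest on two quantities: how far each layer moves from the pre-trained model, and how much the loss changes under Gaussian weight noise. From these, Li and Zhang (2021) obtain a generalization bound of order $n^{-1/4}$. We determine, up to absolute constants, the best bound that the two quantities can give.

Suppose that the loss lies in $[0,1]$ and that layer $i$ moves by at most $D_i$. Suppose also that, at every data point and for all noise levels $\sigma_1,\dots,\sigma_L$, the loss changes by at most $\sum_i S_i\sigma_i$ with probability at least $2/3$. Let $A=(\sum_i (S_iD_i)^{2/3})^{3/2}$. For $1\le A\le\sqrt n$, the worst-case generalization gap over all such models is $\Theta\big(A\sqrt{\ln(en/A^2)/n}\big)$. We give a matching formula for every monotone noise stability curve. If only the *expected* perturbed loss is controlled, the answer becomes $\Theta(A^{1/2}n^{-1/4})$.

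Our lower bounds are on the actual gap, so they apply to every argument that uses only these quantities. They do not exclude better bounds that use more of the architecture. The upper bound comes from a chaining argument in which all noise scales share one distance budget.

## 1 Introduction

A fine-tuned network usually has far more parameters than labeled examples. One explanation of why it still generalizes combines two observations: the weights stay near their pre-trained values, and the loss changes little when they are perturbed. Li and Zhang (2021) turn these observations into a PAC-Bayes bound. They measure both quantities, and they use the bound to motivate distance constraints that grow exponentially from the bottom layer to the top.

Their proof uses the architecture only to show that noise of level $\sigma$ changes the loss by about $\sigma\sum_i S_i$ at most. Here $S_i$, the sensitivity of layer $i$, is computed from the width and the spectral norms. After its free parameter is optimized, the bound is, up to logarithmic factors and a confidence term,

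$$
\Big(\frac{A_0}{\sqrt n}\Big)^{1/2},\qquad A_0=\Big(\sum_i S_i\Big)\Big(\sum_i D_i^2\Big)^{1/2}. \tag{1}
$$

Nothing else in the argument depends on the model, and a model can be much more stable than its spectral norms suggest. This leads to the question we study: *how much generalization do layer-wise distances and noise stability imply by themselves?*

In Section 4.1, we answer this question for bounded losses whose stability holds, with constant probability, at every data point and noise level. The outer square root in (1) can be removed, and $A_0$ can be lowered to $A=(\sum_i(S_iD_i)^{2/3})^{3/2}$. The price is a factor $\sqrt{\ln(en/A^2)}$. We construct examples showing that, for $1\le A\le \sqrt n$, neither $A$ nor this factor can be reduced. The examples memorize random labels at many noise scales at once, and they store each memorized bit in all the layers.

In Section 4.2, we consider the perturbed loss, which is the statistic that Li and Zhang report. It averages over the noise, so fluctuations of opposite signs cancel. If only this average is controlled, the exponent $1/4$ is optimal. In Section 4.3, we show that a second moment suffices for an $n^{-1/2}$ bound. It is evaluated at the fine-tuned model, at $O(\log n)$ noise levels, on both the training set and the population.

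Our contributions are therefore:

- matching upper and lower bounds for every monotone noise stability curve and every layer-wise schedule;
- a polynomial separation between controlling the fluctuation of the loss and controlling its mean;
- a data-dependent bound that needs no smoothness and does not depend on the number of parameters.

## 2 Related Work

Gaussian perturbations have long been used with the PAC-Bayes theorem (McAllester, 1999; Dziugaite and Roy, 2017; Neyshabur et al., 2018). These analyses choose one noise scale and balance the effect of the noise against a KL divergence. Li and Zhang (2021) do so for fine-tuning with a Lipschitz loss, and Neu et al. (2021) make a similar trade-off for SGD. Ju et al. (2022) obtain a Hessian-based bound for fine-tuning with leading term $n^{-1/2}$, assuming smooth activations and losses. The exponent $2/3$ is familiar from the covering bound of Bartlett et al. (2017). We show that it cannot be avoided by any argument based on distances and noise stability alone.

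Chaining has been combined with PAC-Bayes and mutual information bounds by Audibert and Bousquet (2007), Asadi et al. (2018), and Zhou et al. (2022). Related approaches use rate-distortion theory (Sefidgaran et al., 2022) or pointwise dimension (Li and Xu, 2026). Our decomposition is a stochastic chain in the sense of Zhou et al. Bounding the information separately at each scale would charge the full distance every time and give a factor $\log n$. Our new step is a chain whose information costs telescope, which gives the optimal $\sqrt{\log n}$. The identity behind it reflects the concavity of information in a Gaussian channel (Guo et al., 2005). The gain is analogous to the gain over Dudley's bound for ellipsoids (Talagrand, 2014).

Livni and Moran (2020) and Livni (2023) exhibit problems on which PAC-Bayes or mutual information bounds are loose. Our lower bounds instead concern the true generalization gap. Storing labels in the weights and reading them with a fixed decoder is an idea used by Feldman (2016), Magen and Shamir (2023), and Daniely and Granot (2024). Sharing one energy budget among several noise levels is the idea of superposition coding (Cover, 1972). We know of no earlier matching bounds in terms of a noise stability curve.

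## 3 Preliminaries

**Problem setup.** A *model* consists of weights $W=(W_1,\dots,W_L)$, pre-trained weights $W^{(s)}$, a data distribution, and a measurable loss $\ell(W,z)\in[0,1]$. The blocks $W_i$, which we call layers, may have any finite dimensions. Let $\mathcal L(W)$ be the expected loss, and let $\hat{\mathcal L}(W)$ be the average loss on $n$ independent examples. Given $D_1,\dots,D_L>0$, we call $W$ *feasible* if

$$
\|W_i-W_i^{(s)}\|_F\le D_i\quad\text{for all } i.
$$

We assume that the suprema below are measurable. The letters $c,C$ denote positive absolute constants.

**Modeling noise stability.** Fix sensitivities $S_1,\dots,S_L>0$. For $\sigma\in[0,\infty)^L$, let $U_\sigma$ have independent centered Gaussian entries, with standard deviation $\sigma_i$ in layer $i$. Write $s(\sigma)=\sum_iS_i\sigma_i$.

Let $\omega:[0,\infty)\to[0,1]$ be nondecreasing. We call $W$ *$\omega$-stable* if

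$$
\Pr\big[\,|\ell(W+U_\sigma,z)-\ell(W,z)|\le\omega(s(\sigma))\,\big]\ge \tfrac23\quad\text{for all } z,\sigma. \tag{2}
$$

We call $W$ *stable in mean* if

$$
|\mathbb E\,\ell(W+U_\sigma,z)-\ell(W,z)|\le s(\sigma)\quad\text{for all } z,\sigma. \tag{3}
$$

Both conditions concern perturbations of the single point $W$. Norm-bounded feedforward networks satisfy (2) with the *linear curve* $\omega(s)=\min(1,s)$; see Section 5.

**The best possible bound.** Define

$$
\mathrm{Gap}_\omega=\sup_{\text{models}}\ \mathbb E\sup_{W\text{ feasible and }\omega\text{-stable}}|\mathcal L(W)-\hat{\mathcal L}(W)|,
$$

where an empty inner supremum is zero. Define $\mathrm{Gap}_{\rm mean}$ in the same way using (3). By McDiarmid's inequality, an upper bound on either quantity holds with probability $1-\delta$ after adding $\sqrt{\ln(1/\delta)/(2n)}$.

Finally, set

$$
A=\Big(\sum_{i=1}^L(S_iD_i)^{2/3}\Big)^{3/2},\qquad a_i=\Big(\frac{S_iD_i}{A}\Big)^{2/3}. \tag{4}
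$$

Thus $\sum_i a_i=1$ and $S_iD_i=Aa_i^{3/2}$.

## 4 Our Results

### 4.1 Fine-tuning and noise stability

**Theorem 1 (Optimal bound from distances and noise stability).** *For all $L$, $n$, $(D_i)$, $(S_i)$ and every nondecreasing $\omega:[0,\infty)\to[0,1]$,*

$$
c\Big(\Gamma+\frac1{\sqrt n}\Big)\le \mathrm{Gap}_\omega\le C\Big(\Gamma+\frac1{\sqrt n}\Big),
\qquad
\Gamma=\bigg(\sum_{k\ge0}4^{-k}\,\omega\Big(\frac{2^kA}{\sqrt n}\Big)^2\bigg)^{1/2}.
$$

*Moreover, there is a model in which a feasible, $\omega$-stable minimizer $\hat W$ of the training loss satisfies $\mathbb E[\mathcal L(\hat W)-\hat{\mathcal L}(\hat W)]\ge c\,\Gamma-1/(4\sqrt n)$.*

For the linear curve, $\Gamma^2=\sum_k\min(4^{-k},A^2/n)$. Hence, when $1\le A\le\sqrt n$,

$$
\mathrm{Gap}_\omega=\Theta\bigg(A\sqrt{\frac{\ln(en/A^2)}{n}}\bigg). \tag{5}
$$

*Relation to prior works.* Hölder's inequality gives $A\le A_0$, so (5) improves both the rate and the layer dependence of (1). A single-scale PAC-Bayes argument gives an infimum over noise levels, and ordinary chaining gives a sum over them. Theorem 1 shows that the correct expression is a Euclidean norm over noise levels. The two directions are proved in Appendices A and B.

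The hard instances can be taken to be ordinary deep networks, with noise on every weight of every fine-tuned layer.

**Proposition 2.** *Let $\omega(s)=\min(1,s)$. For all $L,n,(D_i),(S_i)$, there is a fully connected ReLU network with the following properties. It has $L$ trainable bias-free layers, followed by a frozen and unperturbed head with biases. Its inputs have norm at most $2$. Under the loss $(1-yf_W(x))/2$ and a suitable distribution, some feasible, $\omega$-stable choice of weights, depending on the sample, has expected generalization gap at least $c\,\Gamma-1/(4\sqrt n)$.*

These networks have large spectral norms. The numbers $S_i$ bound their actual sensitivity to noise, which is much smaller than a norm-based estimate of it.

### 4.2 Fine-tuning and the perturbed loss

Next, suppose that we know only the expected loss under noise.

**Theorem 3 (Optimal bound from distances and the perturbed loss).** *For all $L,n,(D_i),(S_i)$, with absolute implied constants,*

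$$
\mathrm{Gap}_{\rm mean}=\Theta\Big(\min\big\{1,\,A^{1/2}n^{-1/4}\big\}+n^{-1/2}\Big).
$$

Thus the exponent in (1) cannot be improved from condition (3), although that condition controls the perturbed loss at every example and every noise level. An improvement requires more information, such as the size of the fluctuations.

### 4.3 A data-dependent bound

Condition (2) is required at every example. A second moment allows us to average over examples instead. Let $D^2=\sum_iD_i^2$, $K=\lceil\log_2\sqrt n\rceil$, and $\tau_k=2^kD/\sqrt n$. With $U$ a standard Gaussian vector, define

$$
\mathcal S(W,z)^2=\sum_{k=0}^K\frac{\mathbb E_U\big(\ell(W+\tau_kU,z)-\ell(W,z)\big)^2}{\tau_k^2}.
$$

**Theorem 4.** *Fix a model, $S>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every feasible $W$ for which both the training average and the population average of $\mathcal S(W,z)^2$ are at most $S^2$:*

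$$
\mathcal L(W)\le\hat{\mathcal L}(W)+\frac{57\,SD+3+\sqrt{2\ln(2/\delta)}}{\sqrt n}.
$$

This has the form of the classical bound for linear predictors, with $\mathcal S$ in place of the feature norm. If the loss is Lipschitz in the network's output, then $\mathcal S$ is bounded by output fluctuations, which do not involve labels.

*The population condition is needed.* Let $z$ be uniform on $2n$ points, and choose a distinct feasible weight $w_B$ for each subset $B$ of these points. Set $\ell(w_B,z)=1$ when $z\notin B$, and set the loss to zero in all other cases. If $B$ is the training set, then $w_B$ has zero training loss and $\mathcal S=0$ on every training example. Its test loss is at least $1/2$. Transferring stability from training data to test data therefore needs further assumptions, such as those of Nagarajan and Kolter (2019).

## 5 Implications for Feedforward Networks

We return to the setting of Li and Zhang (2021), with the loss bounded by one. The activations are 1-Lipschitz and vanish at zero. All layer dimensions are at most $H$, and the inputs have norm at most $C_1$, where $C_1\ge1$. The pre-trained weights satisfy $\|W_i^{(s)}\|_2\le B_i$ with $B_i\ge1$. The loss is 1-Lipschitz in the output. Put $M_i=B_i+D_i$ and $\Pi=\prod_iM_i$.

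**Corollary 5.** *In this setting, with probability at least $1-\delta$, every feasible $W$ satisfies*

$$
\mathcal L(W)\le\hat{\mathcal L}(W)+C\,C_1\Pi\Big(\sum_i (D_i/M_i)^{2/3}\Big)^{3/2}\sqrt{\frac{H\ln(en)}{n}}+C\sqrt{\frac{\ln(2/\delta)}{n}}.
$$

*Proof.* We verify (2) for the linear curve and $S_i=12C_1\sqrt H\,\Pi/M_i$, using the perturbation argument of Neyshabur et al. (2018). We may assume $s(\sigma)\le1$.

Let $U_i$ be the noise in layer $i$, and let $\beta=\sum_i\|U_i\|_2/M_i$. Since $\mathbb E\|U_i\|_2\le2\sqrt H\sigma_i$, Markov's inequality gives $\beta\le s(\sigma)/(2C_1\Pi)\le1/2$ with probability at least $2/3$. The change $\Delta_i$ in the output of layer $i$ satisfies

$$
\Delta_i\le M_i\Delta_{i-1}+\|U_i\|_2\,C_1\prod_{j<i}(M_j+\|U_j\|_2).
$$

By induction, $\Delta_L\le C_1\big(\prod_i(M_i+\|U_i\|_2)-\Pi\big)\le C_1\Pi(e^\beta-1)$. On the event above, this is at most $s(\sigma)$. Now apply Theorem 1 and McDiarmid's inequality, using $\Gamma\le C(A\sqrt{\ln(en)}+1)/\sqrt n$. ∎

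Up to logarithms, a bound of this form also follows from the covering argument of Bartlett et al. (2017). Corollary 5 shows that noise stability alone recovers it. We do not claim that it is tight for norm-bounded networks.

**Comparing layer-wise and constant regularization.** Suppose that $S_i=S$ for all $i$.

- For the constant schedule $D_i=D_1$, we have $A=A_0=L^{3/2}SD_1$. By (5), no argument from distances and stability can reduce this factor $L^{3/2}$.
- For the exponential schedule $D_i=D_1\gamma^{i-1}$ with $\gamma>1$, we have $A\le(1-\gamma^{-2/3})^{-3/2}SD_L$, whereas $A_0\ge LSD_L$. For the schedule that Li and Zhang propose, the explicit factor $L$ disappears.

## 6 Conclusion

We have determined the worst-case generalization gap implied by layer-wise distances and a noise stability curve, for bounded losses and up to absolute constants. For a linear curve, control of the fluctuations gives the rate $\sqrt{\log n/n}$, while control of the mean gives only $n^{-1/4}$. Any further improvement must use some other property of the model or the training algorithm. We have not evaluated the measure in Theorem 4 on trained networks, and we have not optimized the constants.

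## A Proofs of the Upper Bounds

**Background.** Throughout, $U$ and $U'$ are independent standard Gaussian vectors, and $\epsilon$ is uniform on $\{\pm1\}^n$. We use three standard facts.

First, if $Y$ is jointly distributed with $\epsilon$ and $\Delta\in\mathbb R^n$ is a bounded function of $Y$, then

$$
\mathbb E\langle\epsilon,\Delta\rangle\le\sqrt{2\,I(\epsilon;Y)\,\mathbb E\|\Delta\|^2}. \tag{6}
$$

This is a form of the bound of Russo and Zou (2016) and Xu and Raginsky (2017). To verify it, note that $\exp(t\langle\epsilon,\Delta\rangle-t^2\|\Delta\|^2/2)$ has expectation at most one under the product of the marginals. The Donsker–Varadhan inequality gives $t\,\mathbb E\langle\epsilon,\Delta\rangle-t^2\mathbb E\|\Delta\|^2/2\le I(\epsilon;Y)$, and we optimize over $t$.

Second, if $W$ is independent of $U$ and $\|W\|\le D$, then

$$
I(W;W+\tau U)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(W,\tau^2\mathrm{Id})\,\|\,\mathcal N(0,\tau^2\mathrm{Id})\big)\le \frac{D^2}{2\tau^2}. \tag{7}
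$$

Third, suppose that a fixed nonempty class of $[0,1]$-valued losses satisfies $\frac1n\mathbb E_\epsilon\sup_w\sum_t\epsilon_t\ell(w,z_t)\le r$ for every sample. Symmetrization, together with centering at one member of the class, gives

$$
\mathbb E\sup_w|\mathcal L(w)-\hat{\mathcal L}(w)|\le4r+2/\sqrt n. \tag{8}
$$

### A.1 Chaining with one distance budget

**Lemma 6.** *Let $T\subset\mathbb R^p$ be a nonempty subset of the centered ball of radius $D$, and let $v:T\to[-1,1]^n$. Let $\tau_k=2^kD/\sqrt n$ for $0\le k\le K=\lceil\log_2\sqrt n\rceil$. Suppose that measurable maps $G_k:\mathbb R^p\to[-1,1]^n$ satisfy*

$$
\sum_{k=0}^K\frac{\mathbb E\|G_k(w+\tau_kU)-v(w)\|^2}{n\,\tau_k^2}\le S^2\quad\text{for all }w\in T.
$$

*Then $\frac1n\mathbb E\sup_{w\in T}\langle\epsilon,v(w)\rangle\le(18SD+2)/\sqrt n$.*

*Proof.* It suffices to bound $\frac1n\mathbb E\langle\epsilon,v(W)\rangle$ for an arbitrary function $W=W(\epsilon)\in T$. Such a $W$ takes finitely many values.

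*Step 1: the chain.* For each $k$, independently given $W$, generate

$$
W\longrightarrow X_k\longrightarrow \tilde W_k\longrightarrow Y_k.
$$

Here $X_k$ is $W$ plus Gaussian noise of level $\tau_k$. Next, $\tilde W_k$ is a fresh draw from the conditional law of $W$ given $X_k$. Finally, $Y_k$ is $\tilde W_k$ plus fresh noise of level $\tau_k$. The triple $(\tilde W_k,X_k,Y_k)$ has the law of $(W,W+\tau_kU,W+\tau_kU')$.

Let $V_k=G_k(Y_k)$ and $e_k^2=\frac1n\mathbb E\|G_k(X_k)-v(W)\|^2$. The hypothesis gives $\sum_ke_k^2/\tau_k^2\le S^2$. The pairs $(W,X_k)$, $(\tilde W_k,X_k)$, and $(\tilde W_k,Y_k)$ all have the same law. The triangle inequality through $G_k(X_k)$ and $v(\tilde W_k)$ therefore gives

$$
\big(\mathbb E\|V_k-v(W)\|^2\big)^{1/2}\le3e_k\sqrt n. \tag{9}
$$

*Step 2: the information costs telescope.* Define

$$
q(\tau)=\tau^2I(W;W+\tau U),\qquad J(\tau)=I(W+\tau U;\,W+\tau U').
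$$

The observations $X=W+\tau U$ and $X'=W+\tau U'$ are independent given $W$, so

$$
J(\tau)=I(W;X)+I(W;X')-I(W;X,X').
$$

Their average has noise level $\tau/\sqrt2$. Their difference is independent of the pair consisting of $W$ and the average. Hence

$$
\tau^2J(\tau)=2\big(q(\tau)-q(\tau/\sqrt2)\big).
$$

Since $J\ge0$ at every scale, $q(\tau/\sqrt2)\ge q(\tau/2)$. Write $J_k=J(\tau_k)$. Using (7), we obtain

$$
\sum_{k=0}^K\tau_k^2J_k\le2\sum_{k=0}^K\big(q(\tau_k)-q(\tau_k/2)\big)\le2q(\tau_K)\le D^2. \tag{10}
$$

Data processing gives $I(W;Y_k)\le I(X_k;Y_k)=J_k$. Because the chains are independent given $W$,

$$
I(\epsilon;Y_k,Y_{k+1})\le I(W;Y_k,Y_{k+1})\le J_k+J_{k+1}.
$$

*Step 3: summing the increments.* Decompose

$$
v(W)=(v(W)-V_0)+\sum_{k<K}(V_k-V_{k+1})+V_K,
$$

and apply $\frac1n\mathbb E\langle\epsilon,\cdot\rangle$ to each part.

By (9), the first part contributes at most $3e_0\le3SD/\sqrt n$. Since $\tau_K\ge D$, (10) gives $J_K\le1$, so by (6) the last part contributes at most $\sqrt{2/n}$. By (6), (9), and Cauchy–Schwarz, the middle part contributes at most

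$$
\begin{aligned}
\sum_{k<K}3(e_k+e_{k+1})\sqrt{\frac{2(J_k+J_{k+1})}{n}}
&\le3\sqrt{\frac2n}\Big(\sum_{k<K}\frac{(e_k+e_{k+1})^2}{\tau_k^2}\Big)^{1/2}\Big(\sum_{k<K}\tau_k^2(J_k+J_{k+1})\Big)^{1/2}\\
&\le3\sqrt{\frac2n}\cdot3S\cdot\sqrt{\frac54}\,D\ \le\ \frac{15SD}{\sqrt n}.
\end{aligned}
$$

Adding the three contributions proves the lemma. ∎

### A.2 From constant probability to mean square

Condition (2) allows large errors with probability $1/3$. We remove them by combining median smoothing (cf. Chiang et al., 2020) with the selection rule of Lepski (1990).

**Lemma 7.** *Let $h:\mathbb R^p\to[0,1]$ be measurable, and let $\tau>0$. There is a measurable $G:\mathbb R^p\to[0,1]$, depending only on $h,\tau,\omega$, with the following property. If $w$ satisfies $\Pr[|h(w+sU)-h(w)|\le\omega(s)]\ge2/3$ for all $s>0$, then*

$$
\mathbb E\big(G(w+\tau U)-h(w)\big)^2\le C\sum_{j\ge1}16^{-j}\,\omega(2^j\tau)^2.
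$$

*Proof.* For $j\ge1$, put $\omega_j=\omega(2^j\tau)$ and $t_j=\tau\sqrt{4^j-1}$. Let $m_j(x)$ be the lower median of $h(x+t_jU')$, and let

$$
\mathcal I_j(x)=[m_j(x)-\omega_j,\ m_j(x)+\omega_j]\cap[0,1].
$$

Take the least $j$ for which $\bigcap_{i\ge j}\mathcal I_i(x)$ is nonempty, and let $G(x)$ be the left endpoint of that intersection. If there is no such $j$, set $G(x)=0$.

Fix $w$ as in the statement and let $X=w+\tau U$. Define

$$
p_j(x)=\Pr\big[|h(x+t_jU')-h(w)|\le\omega_j\big].
$$

Since $\tau^2+t_j^2=4^j\tau^2$, we have $\mathbb Ep_j(X)\ge2/3$. The total variation bound for shifted Gaussians shows that $p_j$ is $1/(t_j\sqrt{2\pi})$-Lipschitz. If $p_j(X)>1/2$, then $h(w)\in\mathcal I_j(X)$. Gaussian concentration thus gives

$$
\Pr[h(w)\notin\mathcal I_j(X)]\le\Pr[p_j(X)\le\mathbb Ep_j(X)-1/6]\le e^{-\pi(4^j-1)/36}.
$$

Let $j^*$ be the least $j\ge1$ such that $h(w)\in\mathcal I_i(X)$ for all $i\ge j$. It is finite almost surely by Borel–Cantelli, and

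$$
\Pr[j^*=j]\le e^{-\pi(4^{j-1}-1)/36}\le C\,16^{-j}.
$$

Both $G(X)$ and $h(w)$ lie in $\mathcal I_{j^*}(X)$, so they differ by at most $2\omega_{j^*}$. Squaring and taking expectations completes the proof. ∎

### A.3 Upper bounds in Theorems 1 and 3

Change coordinates by $w_i=(S_i/a_i)(W_i-W_i^{(s)})$. By (4), feasible weights satisfy

$$
\|w\|^2\le\sum_iS_i^2D_i^2/a_i^2=A^2.
$$

Isotropic noise of level $\tau$ in $w$ corresponds to $\sigma_i=\tau a_i/S_i$, for which $s(\sigma)=\tau$. Fix a sample and let $v(w)=(\ell(w,z_t))_{t\le n}$.

For Theorem 1, apply Lemma 6 with $D=A$ to the feasible, $\omega$-stable weights. Construct each coordinate of $G_k$ by Lemma 7. The sum in the hypothesis of Lemma 6 is at most

$$
C\sum_{k\ge0}\sum_{j\ge1}4^{-j}\frac{\omega(\tau_{k+j})^2}{\tau_{k+j}^2}\le C\,\frac{n\,\Gamma^2}{A^2},
$$

where $\tau_m=2^mA/\sqrt n$ for all $m\ge0$. Lemma 6 and (8) give the claim.

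For Theorem 3, let $W=W(\epsilon)$ be feasible and stable in mean. By (3), (6), and (7),

$$
\frac1n\mathbb E\langle\epsilon,v(W)\rangle\le\tau+\frac1n\mathbb E\langle\epsilon,v(W+\tau U)\rangle\le\tau+\frac{A}{\tau\sqrt n}.
$$

Choose $\tau=A^{1/2}n^{-1/4}$ and apply (8). The gap is also at most one. ∎

### A.4 Proof of Theorem 4

Suppose that some $W$ satisfies the two conditions on $\mathcal S$ and has gap greater than $u$. Draw an independent sample $z_1',\dots,z_n'$, with average loss $\hat{\mathcal L}'$. By Chebyshev's inequality, $\hat{\mathcal L}'(W)\ge\mathcal L(W)-1/\sqrt n$ with probability at least $3/4$. By Markov's inequality, the average of $\mathcal S(W,z_t')^2$ is at most $4S^2$ with probability at least $3/4$.

The probability that such a $W$ exists is therefore at most

$$
2\Pr\Big[\sup_{W\in T}\big(\hat{\mathcal L}'(W)-\hat{\mathcal L}(W)\big)>u-1/\sqrt n\Big],
$$

where $T$ is the set of feasible $W$ with $\frac1n\sum_t(\mathcal S(W,z_t)^2+\mathcal S(W,z_t')^2)\le5S^2$.

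The set $T$ is unchanged when $z_t$ and $z_t'$ are swapped. We may thus replace the difference of losses by $\frac1n\langle\epsilon,v(W)\rangle$, where $v(W)_t=\ell(W,z_t')-\ell(W,z_t)$, and condition on both samples. If $T$ is nonempty, Lemma 6 applies, after centering at $W^{(s)}$, with $G_k=v$ and with $10S^2$ in place of $S^2$. The expected supremum is then at most $(57SD+2)/\sqrt n$.

Changing one sign changes the supremum by at most $2/n$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{2\ln(2/\delta)/n}$ with probability at most $\delta/2$. Taking $u$ to be the bound in the theorem finishes the proof. ∎

## B Proofs of the Lower Bounds

**Background.** Let $\chi(t)=\max(-1,\min(1,t))$. In all our examples, $f_W(x)\in[-1,1]$, the loss is $(1-yf_W(x))/2$, and the label $y\in\{\pm1\}$ is uniform and independent of $x$. Hence $\mathcal L(W)=1/2$ for every $W$. We set $\mathrm{sign}(0)=1$.

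Suppose that the inputs are divided into $R\le n$ equally likely cells. Let $Z$ be the sum of the training labels in one cell, and let $\mu=n/R\ge1$. Then $\mathbb EZ^2=\mu$ and $\mathbb EZ^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac12\sqrt{\frac nR}. \tag{11}
$$

In particular, the constant model $f_W\equiv1$ shows that $\mathrm{Gap}_\omega$ and $\mathrm{Gap}_{\rm mean}$ are at least $1/(4\sqrt n)$.

### B.1 Storing one bit in all the layers

Condition (2) allows the noise to be divided among the layers in any way. The next lemma shows that one fixed weighted vote tolerates every such division.

**Lemma 8.** *Let $a_i>0$ sum to one, let $\rho_i\ge0$, and let $\eta=\sum_ia_i^{3/2}\rho_i$. For independent standard Gaussians $g_i$,*

$$
\Pr\Big[\sum_i\sqrt{a_i}\,\chi(2+2\rho_ig_i)<\tfrac14\Big]\le40\sqrt\eta.
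$$

*Proof.* We may assume $\eta\le1/6$. Let $\mu_i=\mathbb E\chi(2+2\rho_ig_i)$. The sum $\chi(2+t)+\chi(2-t)$ is always nonnegative, and it equals $2$ when $|t|\le1$. Hence $\mu_i\ge\Pr[2\rho_i|g_i|\le1]$. We claim that

$$
(1-\mu_i)^2\le1-\mu_i\le3\rho_i\mu_i.
$$

If $\rho_i\le1/2$, then $\mu_i\ge2/3$, and $1-\mu_i\le2\rho_i$ by Markov's inequality. If $\rho_i>1/2$, concavity of $t\mapsto\Pr[|g_i|\le t]$ gives $\mu_i\ge1/(3\rho_i)$. The claim follows in both cases.

The vote has mean $m=\sum_i\sqrt{a_i}\,\mu_i$. Let $r=\sum_ia_i(1-\mu_i)$. By the claim and Cauchy–Schwarz,

$$
r\le\sum_i\sqrt{3\,a_i^{3/2}\rho_i\cdot a_i^{1/2}\mu_i}\le\sqrt{3\eta m}.
$$

Also $m\ge\sum_ia_i\mu_i=1-r$. If $m<1/2$, the last display would give $r<1/2$, a contradiction. So $m\ge1/2$.

The variance of the vote is at most $\sum_ia_i(1-\mu_i^2)\le2r$. By Chebyshev's inequality, the vote falls below $m/2$ with probability at most

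$$
8r/m^2\le8\sqrt{3\eta}\,m^{-3/2}\le40\sqrt\eta.\qquad∎
$$

### B.2 Lower bound in Theorem 1

Assume $\Gamma>0$, and let $\lambda=10^6$. For $k\ge0$, put $s_k=2^kA/\sqrt n$. Define the increments

$$
b_0=\omega(s_0),\qquad b_k=\omega(s_k)-\omega(s_{k-1})\quad(k\ge1).
$$

They are nonnegative and sum to at most one. Let $\tilde\Gamma^2=\sum_k4^{-k}b_k^2$. The sequence $2^{-k}\omega(s_k)$ is the convolution of $2^{-k}b_k$ with $2^{-k}$, so Young's inequality gives $\Gamma\le2\tilde\Gamma$. Set

$$
R_k=\bigg\lfloor\frac{n\,16^{-k}b_k^2}{\lambda^2\tilde\Gamma^2}\bigg\rfloor,\qquad d_{ik}=\frac{\lambda2^kD_i}{\sqrt n}.
$$

Then

$$
\lambda^2\sum_k4^kR_k\le n. \tag{12}
$$

Call $k$ a *level* if $R_k\ge1$. By (12), there are finitely many levels, and each has $R_k\le n$.

**The model.** An input $x$ has one coordinate $x_k$ for each level. These coordinates are independent, and $x_k$ is uniform on $\{1,\dots,R_k\}$. Layer $i$ has a weight $W_{ikj}$ for each level $k$ and each $j\le R_k$. The pre-trained weights are zero. Define

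$$
\phi_{kj}(W)=\chi\Big(8\sum_i\sqrt{a_i}\,\chi(2W_{ikj}/d_{ik})\Big),\qquad f_W(x)=\sum_{\text{levels }k}b_k\,\phi_{k,x_k}(W). \tag{13}
$$

Let $Z_{kj}$ be the sum of the training labels with $x_k=j$, and set $\hat W_{ikj}=d_{ik}\,\mathrm{sign}(Z_{kj})$.

**Feasibility and optimality.** By (12), $\|\hat W_i\|_F^2=\sum_kR_kd_{ik}^2\le D_i^2$. The training loss is

$$
\hat{\mathcal L}(W)=\frac12-\frac1{2n}\sum_{k,j}b_kZ_{kj}\,\phi_{kj}(W).
$$

Since $\sum_i\sqrt{a_i}\ge1$, we have $\phi_{kj}(\hat W)=\mathrm{sign}(Z_{kj})$. Thus $\hat W$ is a global minimizer.

**Stability.** Fix an example and a noise vector $\sigma$, and write $s=s(\sigma)$. The levels with $s_k\le s$ together change the loss by at most $\sum_{k:s_k\le s}b_k\le\omega(s)$.

For a level with $s_k>s$, apply Lemma 8 with $\rho_i=\sigma_i/d_{ik}$, using symmetry if the stored sign is negative. By (4),

$$
\eta=\sum_i\frac{S_iD_i}{A}\cdot\frac{\sigma_i\sqrt n}{\lambda2^kD_i}=\frac{s}{\lambda s_k}.
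$$

By a union bound, the votes at all these levels have the correct sign and magnitude at least $1/4$, except with probability

$$
\frac{40}{\sqrt\lambda}\sum_{j\ge0}2^{-j/2}<0.14. \tag{14}
$$

When they do, none of these levels changes its output. Hence $\hat W$ is $\omega$-stable.

**The gap.** By (11) and the inequality $\sqrt{\lfloor r\rfloor}\ge\sqrt r-1$,

$$
\mathbb E[\mathcal L(\hat W)-\hat{\mathcal L}(\hat W)]\ge\sum_{k\ge0}\frac{b_k}4\sqrt{\frac{R_k}n}\ge\frac{\tilde\Gamma}{4\lambda}-\frac1{4\sqrt n}\ge\frac{\Gamma}{8\lambda}-\frac1{4\sqrt n}.
$$

This proves the last assertion of Theorem 1. Together with $\mathrm{Gap}_\omega\ge1/(4\sqrt n)$, it also gives $\mathrm{Gap}_\omega\ge c(\Gamma+n^{-1/2})$. ∎

### B.3 Proof of Proposition 2

We simulate (13) by a deep network. Write $u_i$ for the weights of layer $i$ in that model, and encode each $x_k$ as a one-hot vector. Let $M$ be large. The constants in the $O(\cdot)$ terms below may depend on everything except $M$, $\sigma$, the input, and the sample.

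**The trainable layers.** The network's input is $(1,x/\sqrt M)$. Call its first coordinate the *anchor* and the rest the *memory*. Each trainable layer outputs an anchor, a memory, and a *register* with the dimension of $u_i$. Its pre-trained weights do the following:

- multiply the previous anchor and the previous memory by $M$;
- append the previous register, if there is one, to the memory with weight $M^{3/2}$;
- connect the previous anchor to every unit of the new register with weight $\ln M$.

All other pre-trained weights are zero. Fine-tuning adds $u_i$ to the weights from the anchor to the register, so layer $i$ moves by exactly $\|u_i\|$.

**The effect of noise.** Write the anchor, memory, and register of layer $i$ as $M^i\alpha_i$, $M^{i-1/2}P_i$, and $M^{i-1}Q_i$. Thus $\alpha_0=1$, $P_0=x$, and $Q_0$ is empty. The output of layer $i$ has norm $M^i\nu_i$, where

$$
\nu_i^2=\alpha_i^2+\|P_i\|^2/M+\|Q_i\|^2/M^2.
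$$

Given the earlier layers, noise on all the entries of layer $i$ adds independent Gaussians of standard deviation $\sigma_iM^{i-1}\nu_{i-1}$ to its preactivations. With $\psi$ denoting ReLU,

$$
\begin{aligned}
\alpha_i&=\psi\big(\alpha_{i-1}+\sigma_i\nu_{i-1}g_i''/M\big),\\
P_i&=\psi\big((P_{i-1},Q_{i-1})+\sigma_i\nu_{i-1}g_i'/\sqrt M\big),\\
Q_i&=\psi\big(\alpha_{i-1}((\ln M)\mathbf 1+u_i)+\sigma_i\nu_{i-1}g_i\big),
\end{aligned}
$$

where all entries of the $g_i,g_i',g_i''$ are independent standard Gaussians.

Condition (2) is trivial when $s(\sigma)\ge1$, so we may assume $\sigma_i\le1/S_i$. With probability tending to one as $M\to\infty$, all the Gaussian entries are at most $\sqrt{\ln M}$ in absolute value. On this event, and for large $M$, the vectors $(\ln M)\mathbf 1+u_i+\sigma_ig_i$ are positive. Induction on $i$ then gives $\alpha_i,\nu_i=1+O(\ln^2M/M)$ and

$$
(P_L,Q_L)=\Big(x,\ \big((\ln M)\mathbf 1+u_i+\sigma_ig_i\big)_{i\le L}\Big)+O\big(\ln M/\sqrt M\big). \tag{15}
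$$

When $\sigma=0$, there is no error term.

**The head.** The frozen head rescales its input to recover $(P_L,Q_L)$ and subtracts the offsets $\ln M$. It computes each $\phi_{kj}$ from the recovered weights. It rounds each recovered input bit $\tilde x_{kj}$ to $\beta_{kj}=\min(1,\max(0,3\tilde x_{kj}-1))$, and it outputs

$$
\chi\Big(\sum_{k,j}b_k\max\big(-\beta_{kj},\min(\beta_{kj},\phi_{kj})\big)\Big).
$$

All these operations can be written with ReLU units and biases. Without noise, the output equals (13), so the generalization gap is the one computed in Appendix B.2.

For large $M$, on the event leading to (15), the input bits are recovered exactly and every vote differs from its value in Appendix B.2 by less than $1/8$. A vote of magnitude at least $1/4$ therefore still saturates $\chi(8\,\cdot)$. By (14), the stability argument fails with probability at most $0.14+o(1)$, which is below $1/3$ for large $M$. ∎

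### B.4 Lower bound in Theorem 3

Let $\theta=\frac12\min\{1,A^{1/2}n^{-1/4}\}$, and let $x$ be uniform on $\{1,\dots,n\}$. Layer $i$ has weights $W_{i1},\dots,W_{in}$, with pre-trained value zero. Define

$$
f_W(x)=\chi\Big(\sum_i\sqrt{a_i}\,\chi\big(\theta\sqrt{a_in}\,W_{ix}/D_i\big)\Big).
$$

Let $Z_j$ be the sum of the training labels with $x=j$, and set $\hat W_{ij}=\mathrm{sign}(Z_j)D_i/\sqrt n$. These weights are feasible, and $f_{\hat W}(j)=\theta\,\mathrm{sign}(Z_j)$. By (11), the expected gap is at least $\theta/4$.

It remains to verify (3). By symmetry, we may consider a cell with positive sign. Put $\rho_i=\theta\sqrt{a_in}\,\sigma_i/D_i$. By (4),

$$
\bar\rho:=\sum_ia_i\rho_i=\theta\sqrt n\,s(\sigma)/A.
$$

The expected perturbed output is $h(\theta)$, where

$$
h(t)=\mathbb E\chi(V_t),\qquad V_t=\sum_i\sqrt{a_i}\,\chi(t\sqrt{a_i}+\rho_ig_i).
$$

By symmetry, $h(0)=0$. For almost every $t$,

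$$
h'(t)=\sum_ia_i\Pr\big[\,|t\sqrt{a_i}+\rho_ig_i|<1,\ |V_t|<1\,\big].
$$

Let $0\le t\le1/2$. The function $u\mapsto\mathbb E\chi(u+\rho_ig_i)$ is odd, nondecreasing, and 1-Lipschitz, so $0\le\mathbb EV_t\le t$. Also,

$$
\mathrm{Var}(V_t)\le\sum_ia_i\min(1,\rho_i^2)\le\bar\rho.
$$

The inequalities of Markov and Chebyshev give

$$
0\le1-h'(t)\le\sum_ia_i\Pr[\rho_i|g_i|\ge1/2]+\Pr[|V_t|\ge1]\le6\bar\rho.
$$

Integrating over $[0,\theta]$ yields $|h(\theta)-\theta|\le6\theta\bar\rho$. The expected loss therefore changes by at most

$$
3\theta\bar\rho=\frac{3\theta^2\sqrt n}{A}\,s(\sigma)\le s(\sigma).
$$

Thus $\hat W$ is stable in mean, and $\mathrm{Gap}_{\rm mean}\ge\max\{\theta/4,\ 1/(4\sqrt n)\}$. ∎
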